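# When Tractable Reconstruction Error Bounds Translate from Gaussian to Poisson Noise: A Sharp Photon Threshold

Claude

*Autonomous unpublished manuscript*

## Abstract

Efficient estimators with provable error bounds are mostly designed for additive noise, and are then reworked for photon counts one problem at a time. We show that such a reworking is not always possible, and we locate the light level at which it becomes possible. Our negative results for general algorithms assume the hardness of learning parity with noise.

At a fixed light level, efficient guarantees carry over from a quantized noise model to Poisson noise exactly when that model can be simulated from the counts, one detector at a time. They do not carry over from any continuous additive noise, however large its variance. For $N$ detectors with mean counts $0$ or $a\log N$, where $0<a<1$, they carry over from Gaussian noise of variance $b\log N$ if $b>\frac12(1+\sqrt{1-a})^2$, and fail by a polynomial factor below this curve. For arbitrary mean counts up to $\Lambda$, they carry over from every variance $(1+\epsilon)\Lambda$ exactly when $\Lambda/\log N\to\infty$. Without any hardness assumption, we also exhibit convex signal classes on which least squares succeeds under Gaussian noise, while every method that accesses the class through convex optimization fails under Poisson noise of polynomially smaller variance.

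## 1. Introduction

Compressed sensing recovers a structured signal $x\in\mathbb R^m$ from $N$ noisy linear measurements. For the model
$$z=\Phi x+\sigma Z,\qquad Z\sim\mathcal N(0,\mathrm{Id}),$$
many efficient estimators come with error bounds. Photon-limited instruments instead record independent counts
$$y_i\sim\mathrm{Poisson}((\Phi x)_i).$$
Here $x$ is non-negative, and $\Phi$ is physically realizable: its entries are non-negative and its columns sum to at most one.

Patil, Gurumoorthy and Rajwade [1] pointed out that bounds for additive noise do not directly apply to this model, and that earlier bounds for realizable systems [2, 3] concerned intractable estimators. They obtained a tractable bound for $\ell_1$ minimization by using a Jensen–Shannon constraint. Other estimators have been treated by other arguments [4, 5].

This leaves a basic question. Is the difficulty only in the proofs, or can a reconstruction problem be tractable under Gaussian noise and intractable under Poisson noise?

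If the entries of $\Phi x$ are at most $\Lambda$, every count has variance at most $\Lambda$. One might therefore expect that whatever can be done efficiently at Gaussian variance $\sigma^2\ge\Lambda$ can also be done from the counts. The practice of applying Gaussian denoisers to photon data [6, 7] reflects a similar expectation.

### 1.1. Main Contributions

We determine when this expectation is correct. The negative halves of the first three results assume the hardness of learning parity with noise (LPN).

1. At a fixed light level, we characterize the noise models whose tractable bounds translate to Poisson noise. Neither Gaussian nor uniform noise qualifies, at any variance (Theorem 1 and Corollary 1).
2. For two-level signals with logarithmically many photons per detector, we find the exact boundary between translation and failure (Theorem 2).
3. For general signals, translation with an arbitrarily small loss in variance holds exactly when $\Lambda/\log N\to\infty$ (Theorem 3 and Corollary 2).
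4. In low light, no choice of data-fidelity term lets convex programming match Gaussian least squares on all convex classes. This result is unconditional (Theorem 4).

In all our hard examples, the counts contain enough information for accurate reconstruction. The obstacle is computational.

### 1.2. Organization of the Paper

Section 2 gives the constructions and theorems, and Section 3 works through an example. Section 4 discusses earlier work, and Section 5 concludes. All proofs are in Section 6.

## 2. Main Result

### 2.1. Translation and Separation

Logarithms are natural, $C$ denotes a constant, and $p_\lambda(j)=e^{-\lambda}\lambda^j/j!$. "Efficient" means computable by randomized circuits of size polynomial in $N$, with real numbers represented to polynomially many bits. "With high probability" means with probability $1-o(1)$.

A *noise model* $W$ produces independent readings $z_i\sim W(\cdot\mid(\Phi x)_i)$. A *reconstruction problem* is an efficiently samplable law, for each $N$, of a signal $x$, a realizable matrix $\Phi$, and a public description of the signal class. An estimator receives the description, $\Phi$ and the readings. Its *error* is $\|\hat x-x\|_2^2$. The *levels* of the problem are the possible entries of $\Phi x$.

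Fix a set of allowed levels. We say that **bounds translate** from $W$ if the following holds for every problem. Whenever an efficient estimator has error at most $r_N$ with high probability under $W$, some efficient estimator has the same guarantee under Poisson noise.

We say that there is a **separation** if there are a problem, a sequence $r_N>0$ and a constant $\delta>0$ for which each of the following holds with high probability:

- Under $W$, an efficient estimator has error at most $r_N$.
- Under Poisson noise, any given efficient estimator has error at least $N^\delta r_N$.
- Under Poisson noise, an inefficient estimator has error $O(r_N)$.

**LPN assumption** [8]. Let $H\in\mathbb F_2^{M\times k}$, $s\in\mathbb F_2^k$ and $t\in\mathbb F_2^M$ be uniform, and let $e$ have independent Bernoulli$(1/4)$ entries. For $M$ polynomially bounded in $k$, polynomial-size circuits distinguish $(H,Hs+e)$ from $(H,t)$ with only negligible advantage.

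This is a standard assumption; see [9] for subexponential algorithms. It implies one-way functions, and hence pseudorandom generators of any polynomial stretch [10].

### 2.2. Construction of Signal Classes

A count favours a dark pixel over a pixel of intensity $\Lambda$ by a likelihood ratio of at most $e^\Lambda$. A Gaussian reading has no such ceiling.

Suppose we hide one dark pixel among many more than $e^\Lambda$ bright ones. The counts then give only weak evidence about its position, whereas Gaussian readings occasionally reveal it outright. For decoding a linear code, a few certain bits are computationally more useful than many uncertain ones.

In general, a *cell* is a group of $B$ pixels. Let $P,Q$ be efficiently samplable laws for the intensities in a cell, and let $\bar P,\bar Q$ be the resulting laws of its counts. Suppose that $\bar P/\bar Q$ is efficiently computable and that
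$$\bar P\le R\,\bar Q. \tag{1}$$
Let $\mathcal E$ be an efficiently decidable set of $W$-readings of a cell, with probability $\beta$ under $P$ and at most $\alpha$ under $Q$.

Take integers $k\ge N^\xi$, for a constant $\xi>0$, $q=\lceil kR\rceil$ and $M$, such that
$$2MqB\le N/2,\qquad M\beta\ge6k,\qquad Mq\alpha\to0. \tag{2}$$
Let $\Phi=\mathrm{Id}$. Draw uniform matrices $H_1,H_2\in\mathbb F_2^{M\times k}$, which are public, and uniform secrets $s,\kappa\in\mathbb F_2^k$. Put $w=H_1s+H_2\kappa$. The signal has two parts.

- The **header** has $M$ blocks. Each block has two rows, labelled $0$ and $1$, of $q$ cells each. In block $j$, one uniformly chosen cell of row $w_j$ is drawn from $P$. All other cells are drawn independently from $Q$.
- The **body** consists of the remaining $n\ge N/2$ pixels. They take one of two levels $u_0,u_1$, according to the bits of $G(\kappa)$, where $G$ is a pseudorandom generator.

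**Lemma 1.** Let $\rho=\exp(-(\sqrt{u_1}-\sqrt{u_0})^2/2)$ be bounded away from $1$, with $N\rho^2\to\infty$. Under (1), (2) and LPN, each of the following holds with high probability.

1. Under $W$, an efficient algorithm recovers the body exactly.
2. Under Poisson noise, any given efficient estimator has error at least $N\rho^2(u_1-u_0)^2/64$ on the body.
3. Under Poisson noise, exhaustive search recovers all but $O(k)$ pixels of the body.

### 2.3. A Transform from Counts to Gaussian Readings

Let $\mathrm{He}_j$ be the monic Hermite polynomial of degree $j$. Given a count $j$, draw $u$ from the density proportional to
$$\mathrm{He}_j(u)\,e^{-(u-\sigma)^2/2}\,\mathbf 1\{u\ge2\sqrt j\}, \tag{3}$$
and output $z=\sigma(u-\sigma)$. This is an explicit one-dimensional log-concave density, so it can be sampled efficiently for polynomially bounded $j$ and $\sigma$.

For $0<r<1$, let $t\in(0,1)$ solve $te^{1-1/t}=r$, and define
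$$\psi(r)=r+\tfrac12-t-\tfrac12t^2,\qquad\psi(0)=\tfrac12.$$

**Lemma 2.** The function $\psi$ is continuous, positive and decreasing on $[0,1)$, and $\psi(r)\sim(1-r)^3/24$ as $r\to1$. If $j\sim\mathrm{Poisson}(\lambda)$ with $0\le\lambda\le\Lambda<\sigma^2$, the output of (3) is within total variation distance
$$C(1+\sigma^2)\exp\big(-\sigma^2\psi(\Lambda/\sigma^2)\big)$$
of $\mathcal N(\lambda,\sigma^2)$.

### 2.4. Theorems on Reconstruction Error Bounds

**Theorem 1 (fixed light level).** Fix $\Lambda>0$ and allow all levels in $[0,\Lambda]$. Let $W$ be a fixed noise model with finitely many outputs, with $W(z\mid\lambda)$ continuous in $\lambda$. Under LPN, bounds translate from $W$ if and only if there is a Markov kernel $K$ such that
$$W(z\mid\lambda)=\sum_{j\ge0}p_\lambda(j)K(z\mid j)\qquad\text{for all }z\text{ and all }\lambda\in[0,\Lambda]. \tag{4}$$
If (4) fails, then for every $\delta\in(0,1)$ there is a separation with efficient error $O(N^\delta)$ under $W$ and $\Omega(N)$ under Poisson noise.

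**Corollary 1.** Under LPN, this separation holds for every fixed additive noise with a continuous distribution function.

We make two comments.

1. Corollary 1 covers Gaussian and uniform noise of arbitrarily large fixed variance. The error $\Omega(N)$ has the same order as that of the raw counts.
2. Condition (4) is Blackwell's ordering [11]. Thus, if preprocessing each count separately cannot reproduce a noise model, no other efficient method can reproduce all of its error bounds.

**Theorem 2 (exact threshold for two levels).** Allow the levels $\{0,\Lambda\}$, where $\Lambda\sim a\log N$ and $0<a<1$. Let $W$ be additive Gaussian noise of variance $\sigma^2\sim b\log N$ with $b>0$, and put
$$b^\star(a)=\tfrac12\big(1+\sqrt{1-a}\big)^2.$$

1. If $b>b^\star(a)$, bounds translate.
2. If $b<b^\star(a)$, there is a separation under LPN.

For $a>1$, the counts reveal $\Phi x$ exactly with high probability, so bounds translate at every variance. For $a<8/9$ we have $b^\star(a)>a$. In that range the separation includes Gaussian noise whose variance exceeds that of every count.

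**Theorem 3 (all levels).** Allow all levels in $[0,\Lambda]$, where $\Lambda/\log N\to a\in[0,\infty)$. Let $W$ be additive Gaussian noise of variance $\sigma^2\sim b\log N$ with $b>0$.

1. If $b>a$ and $b\,\psi(a/b)>1$, bounds translate.
2. If $a>0$ and $b<a+1+\sqrt{1+2a}$, there is a separation under LPN.

Both boundaries tend to $2$ as $a\to0$, and both are $(1+o(1))a$ as $a\to\infty$.

**Corollary 2.** Allow all levels in $[0,\Lambda]$, where $N^{-\gamma}\le\Lambda\le N^{O(1)}$ for some $\gamma<1$, and $\Lambda/\log N\to a\in[0,\infty]$. Under LPN, bounds translate from Gaussian variance $(1+\epsilon)\Lambda$ for every $\epsilon>0$ if and only if $a=\infty$. If $a=0$, there is a separation at variance $C\Lambda$ for every constant $C$.

Our last theorem concerns a convex signal class accessed through an oracle that maximizes linear functions over it.

**Theorem 4 (convex programs in low light).** Let $\Phi=\mathrm{Id}$ and $\Lambda=N^{-\gamma}$, where $0<\gamma<1/2$. There are polytopes $\mathcal X_v\subset[0,\Lambda]^N$, indexed by $v\in\{\pm1\}^N$, with the following properties.

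1. Under Gaussian noise of variance $\sigma^2$, least squares over $\mathcal X_v$ has expected error at most $C\sigma\sqrt{\log N}\cdot N\Lambda^2$ for every $x\in\mathcal X_v$.
2. Under Poisson noise, any algorithm making at most $\exp(N^{1-2\gamma})$ oracle calls has error at least $N\Lambda^2/16$ with high probability, for some $v$ and some $x\in\mathcal X_v$.
3. Under Poisson noise, an estimator that is told $v$ has expected error at most $C\Lambda\cdot N\Lambda^2$ for every $x\in\mathcal X_v$.

Some comments follow.

1. Convex optimization over $\mathcal X_v$ needs only polynomially many oracle calls [13]. Theorem 4 therefore covers likelihood, Jensen–Shannon and all other convex fidelity terms.
2. In Theorem 4, least squares beats the trivial error $N\Lambda^2$ whenever $\sigma^2=o(1/\log N)$, although the counts have variance at most $N^{-\gamma}$. The transform (3) handles $\sigma^2=(2+\epsilon)\log N$. The Gaussian variance that one must allow in this model is thus determined up to logarithmic factors.
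3. The positive results hold for every realizable $\Phi$. The negative results extend to $N\ll m$: split each pixel into equal subpixels and let $\Phi$ add them up.
4. These are statements about all signal classes. They do not say that natural images, or ordinary sparse signals, are hard to reconstruct.

## 3. A Worked Example

Take the levels $0$ and $\Lambda=\frac12\log N$, and let $\sigma^2=\log N$. The Gaussian variance is twice the largest Poisson variance.

With $k\approx N^{0.04}$, the header has of order $N^{0.46}$ blocks, each containing one dark pixel. With high probability no bright pixel gives a Gaussian reading below $\Lambda-\sigma\sqrt{2\log N}$, while about $N^{0.042}$ dark pixels do. Each of these supplies an exact linear equation for the secrets. Solving the equations recovers the body, and the total error is $O(N^{0.46}\Lambda^2)$.

Under Poisson noise, each row has about $k$ zero counts by chance, and the dark pixel adds only one. Every equation is then noisy. Under LPN, efficient estimators have error at least $N^{0.5}\Lambda^2/64$.

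These exponents describe asymptotic behaviour and are not predictions for current sensor sizes.

## 4. Relation to Prior Work

### 4.1. Comparison with Bounds for Specific Estimators

The papers [1–5] establish Poisson error bounds for sparse or compressible signals, and [3, 4] prove statistical lower bounds. Our lower bounds concern computation. Theorems 1 and 4 show that the problem-by-problem approach cannot be replaced by a general theorem at low counts, even for convex classes.

### 4.2. Comparison with Transforms between Noise Models

Variance-stabilizing and jittering transforms approximate a Gaussian with error polynomially small in the intensity [14, 15]. For $N$ unrelated pixels, those bounds require polynomially many photons per pixel. Lemma 2 requires logarithmically many.

The positive half of Theorem 2 is a rejection kernel of the kind used in [16, 17]. Lemma 2 follows the strategy of Lou, Bresler and Pananjady [18], who truncate an exact signed kernel for several other source distributions. Our main contribution is the converse: below the threshold, no efficient method can replace such a transform.

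The Gaussian calculation in our converse is the one behind the detection boundary of the maximum test [12]. Teh and Polyanskiy [19] compare Poisson and Gaussian mixtures statistically.

### 4.3. Comparison with Computational Lower Bounds

Kunisky [20] showed that the low-degree method gives identical predictions for Gaussian and Poisson testing problems with matched standardized means. He asked whether such predictions reflect true computational cost. Our results show that, for reconstruction, the two costs can differ. Gupta et al. [24] prove cryptographic hardness of posterior sampling from linear measurements, where the difficulty comes from the measurement operator.

The closest earlier work is on computational wiretap coding. Ishai, Korb, Lou and Sahai [21] showed that a message can be hidden from an efficient eavesdropper whenever the receiver's channel cannot be simulated from hers, assuming a strong form of program obfuscation. Ishai, Jain, Lou, Sahai and Zhandry [22] obtained this for fixed binary-input channels from indistinguishability obfuscation and injective one-way functions.

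The principle behind Theorem 1 is theirs. For Poisson noise, we establish it from LPN alone and for a continuum of levels. Theorems 2 and 3 go further by locating the threshold when the channels vary with $N$. Hiding code symbols among decoys is also the idea of the fuzzy vault [23].

## 5. Conclusion

Poisson noise can make reconstruction intractable when Gaussian noise of larger variance does not. Under LPN, the effect is present up to any constant multiple of $\log N$ photons per detector. Beyond that scale it disappears, and for two-level signals its boundary is explicit.

Two questions remain open. The boundaries in Theorem 3 do not coincide at intermediate $a$. Also, the polynomial gap in variance in Theorem 4 is proved in an oracle model, and we do not know whether it follows from LPN.

## 6. Appendix

### 6.1. Proof of Lemma 1

**Step 1: decoding under $W$.** By (2), with high probability no cell drawn from $Q$ has its reading in $\mathcal E$. A reading in $\mathcal E$ then reveals the bit $w_j$ of its block.

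The number of revealed blocks is binomial with mean $M\beta\ge6k$, so it is at least $3k$ with high probability. The set of blocks whose $P$-cell lands in $\mathcal E$ is independent of $H_1,H_2$. A uniform $3k\times2k$ binary matrix has full column rank with probability at least $1-2^{-k}$. Gaussian elimination therefore recovers $(s,\kappa)$, and hence the body.

**Step 2: simulating a block from a noisy bit.** For the counts $y$ of one block and $c\in\{0,1\}$, let $L_c(y)$ be the average of $\bar P/\bar Q$ over the $q$ cells of row $c$. A block encoding $c$ has law
$$D_c=L_c\,\bar Q^{\otimes2q}.$$
Under $\bar Q^{\otimes2q}$, each $L_c$ averages $q\ge kR$ independent variables in $[0,R]$ with mean one. Let $\mathcal G=\{L_0,L_1\in[1/2,3/2]\}$. The Chernoff bound and $L_c\le R$ give
$$D_c(\mathcal G^c)\le4Re^{-k/12}. \tag{5}$$

Given a bit $c$, draw $y$ from $D=(D_0+D_1)/2$. Keep it with probability
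$$\pi_c(y)=\frac{3L_c(y)-L_{1-c}(y)}{2(L_0(y)+L_1(y))},$$
clipped to $[0,1]$, and otherwise swap its two rows. Call the output law $S_c$.

No clipping occurs on $\mathcal G$. Swapping preserves $D$ and $\mathcal G$, and replaces $\pi_c$ by $1-\pi_c$. Hence, on $\mathcal G$,
$$S_c=2\pi_cD=\tfrac12(3D_c-D_{1-c}),\qquad \tfrac34S_c+\tfrac14S_{1-c}=D_c.$$
Applying this procedure to each bit of $w+e$ therefore reproduces the header counts. By (5), the total variation error is at most $4MRe^{-k/12}=o(1)$.

**Step 3: removing the key.** Fix an efficient estimator. Given $(H_1,t)$, run the following test.

- Draw $H_2$ and $\kappa$.
- Simulate the header counts from $t+H_2\kappa$ by Step 2.
- Form the body from $G(\kappa)$ and draw its counts.
- Run the estimator, and accept if its error on the body is below $N\rho^2(u_1-u_0)^2/64$.

If $t=H_1s+e$, this reproduces the true experiment up to $o(1)$. Since $N\le k^{1/\xi}$, LPN lets us replace $t$ by a uniform string, changing the acceptance probability by $o(1)$. The matrices and the header are then independent of $\kappa$. We may thus replace $G(\kappa)$ by a uniform string, again at cost $o(1)$.

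**Step 4: the error on a uniform body.** The Bhattacharyya coefficient of $p_{u_0}$ and $p_{u_1}$ is $\rho$. So the Bayes error for one bit is
$$\epsilon=\tfrac12\sum_j\min\{p_{u_0}(j),p_{u_1}(j)\}\ge\rho^2/4.$$
Round the estimate of each body pixel to the nearer level. Given all the observations, the bits are independent. The number of mistakes therefore stochastically dominates $\mathrm{Binomial}(n,\epsilon)$, and is at least $N\rho^2/16$ with high probability. Each mistake costs at least $(u_1-u_0)^2/4$. The test thus accepts with probability $o(1)$, which proves part 2.

**Step 5: exhaustive search.** Maximize the likelihood of the body counts over the $2^k$ keys. A candidate body at Hamming distance $d$ from the truth does at least as well as the truth with probability at most $\rho^d$. A union bound excludes all $d\ge Ck$. ∎

### 6.2. Proof of Lemma 2

The map $t\mapsto te^{1-1/t}$ increases from $0$ to $1$. As a function of $t$, $\psi$ vanishes at $t=1$ and has derivative
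$$(1+t)\big(e^{1-1/t}/t-1\big)<0\qquad(0<t<1).$$
Near $t=1$, this gives $\psi\sim(1-t)^3/3$, while $1-r\sim2(1-t)$. The stated properties follow.

Let $\varphi$ be the standard normal density, and define the signed densities
$$K_j(u)=\sigma^{-j}\mathrm{He}_j(u)\varphi(u-\sigma).$$
Each integrates to one. The Hermite generating function gives
$$\sum_jp_\lambda(j)K_j(u)=\varphi(u-\sigma-\lambda/\sigma),$$
which is the law $\mathcal N(\lambda,\sigma^2)$ for $z=\sigma(u-\sigma)$.

The zeros of $\mathrm{He}_j$ are the eigenvalues of the tridiagonal matrix with zero diagonal and off-diagonal entries $\sqrt1,\dots,\sqrt{j-1}$. Hence $K_j>0$ on $[2\sqrt j,\infty)$.

Put $m_j=\int_{u<2\sqrt j}|K_j|$. The density (3) is within $2m_j$ of $K_j$ in $L^1$. The required total variation distance is therefore at most $\sum_jp_\lambda(j)m_j$.

We use the inequality $|\mathrm{He}_j(u)|\le\sqrt{j!}\,e^{u^2/4}$ [25]. Completing the square gives
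$$m_j\le\sqrt{2\,j!}\,\sigma^{-j}e^{\sigma^2/2}\Pr(U<2\sqrt j),\qquad U\sim\mathcal N(2\sigma,2).$$
For $t\in(0,1)$, apply the Chernoff bound with parameter $(1-t)\sigma$, together with $2\sqrt j\le t\sigma+j/(t\sigma)$. This yields
$$\Pr(U<2\sqrt j)\le\exp\big(j(1/t-1)-(1-t)\sigma^2\big).$$
For $\lambda>0$, choose $t$ with $te^{1-1/t}=\lambda/\sigma^2$. Then
$$\sum_jp_\lambda(j)m_j\le\sqrt2\,e^{-\lambda+\sigma^2(t-1/2)}\sum_j\frac{(t\sigma)^j}{\sqrt{j!}}.$$
By Cauchy–Schwarz with weights $j+1$, the last sum is at most $C(1+\sigma^2)e^{t^2\sigma^2/2}$. The total exponent is $-\sigma^2\psi(\lambda/\sigma^2)$. The case $\lambda=0$ follows by continuity, and monotonicity of $\psi$ completes the proof. ∎

### 6.3. Proofs of Theorem 1 and Corollary 1

If (4) holds, apply $K$ to each count and run the estimator for $W$. It suffices to tabulate $K(\cdot\mid j)$ for $j\le N$. Now suppose that (4) fails.

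**Step 1: an output outside the cone.** For some output $z$, the function $F(\lambda)=e^\lambda W(z\mid\lambda)$ is not a power series with non-negative coefficients on $[0,\Lambda]$. Otherwise, write these series as $\sum_jK(z\mid j)\lambda^j/j!$. Their sum over $z$ is $e^\lambda$, so comparing coefficients shows that $K$ is a Markov kernel satisfying (4).

For a finite set $S\subset[0,\Lambda)$, let $\mathcal C_S$ be the closed convex cone generated by the vectors $(\lambda^j)_{\lambda\in S}$, $j\ge0$. We claim that $F|_S\notin\mathcal C_S$ for some $S$.

If not, there are polynomials with non-negative coefficients that converge to $F$ on a countable dense subset of $[0,\Lambda)$. They are uniformly bounded on each complex disc centred at zero of radius less than $\Lambda$. A subsequence therefore converges locally uniformly to a series with non-negative coefficients. This series equals $F$ on $[0,\Lambda)$ by continuity, and at $\Lambda$ by monotone convergence. This is a contradiction.

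**Step 2: two laws for one pixel.** A separating hyperplane gives real weights $\nu$ on $S$ with
$$\sum_\lambda\nu(\lambda)p_\lambda(j)\le0\quad\text{for all }j,\qquad\sum_\lambda\nu(\lambda)W(z\mid\lambda)>0.$$
The positive and negative parts of $\nu$ are both non-zero. Normalize them to laws $P_1$ and $Q_1$, and let $R_1$ be the ratio of the negative mass to the positive mass.

Then $\bar P_1\le R_1\bar Q_1$. The probabilities $\beta_1,\alpha_1$ of the output $z$ under $P_1,Q_1$ satisfy $\beta_1>R_1\alpha_1$. If $\alpha_1=0$, replace it by a positive number that preserves this inequality. Put $g=\beta_1/(R_1\alpha_1)>1$.

**Step 3: amplification.** Let $B=\lceil\eta\log N\rceil$, $P=P_1^{\otimes B}$ and $Q=Q_1^{\otimes B}$. Let $\mathcal E$ be the event that all $B$ readings equal $z$. Then $R=R_1^B$, $\alpha=\alpha_1^B$ and $\beta=\beta_1^B$.

Take $k=\lceil g^{B/3}\rceil$ and $M=\lceil6k/\beta\rceil$. We have
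$$Mq\alpha=O(k^2g^{-B})\to0.$$
The header has $N^{O(\eta)}$ pixels, which is at most $N^\delta$ for small $\eta$. Apply Lemma 1 with $u_0=0$ and $u_1=\Lambda$, and estimate the header by zero. This proves Theorem 1.

For Corollary 1, let $F_0$ be the distribution function of the noise. Thresholding the reading at $t$ gives a binary model with $W(1\mid\lambda)=F_0(t-\lambda)$. It suffices to show that (4) fails for some $t$.

If (4) held for every $t$, the function $e^xF_0(-x)$ would have non-negative derivatives of all orders on $\mathbb R$. By Bernstein's theorem [26], it would equal $\int_0^\infty e^{ux}\,\mu(du)$ for a positive measure $\mu$. Then $F_0(-x)$ would be convex and bounded on $\mathbb R$, and hence constant. This is impossible. ∎

### 6.4. Proof of Theorem 2

**Translation.** Let $f_\lambda$ be the density of $\mathcal N(\lambda,\sigma^2)$. Map a zero count to a sample from $f_0$. Map a positive count to a sample from the density proportional to $(f_\Lambda-e^{-\Lambda}f_0)_+$.

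A dark pixel is simulated exactly. For a bright pixel, the total variation error is
$$\int(e^{-\Lambda}f_0-f_\Lambda)_+\le e^{-\Lambda}\Pr(\sigma Z_1<\Lambda/2-\sigma^2)\le\exp\Big(-\frac{(\sigma^2+\Lambda/2)^2}{2\sigma^2}\Big).$$
Here we used $b>b^\star(a)>a/2$. The condition $\sqrt{2b}>1+\sqrt{1-a}$ implies $(b+a/2)^2>2b$, so the error over all $N$ pixels is $o(1)$.

**Separation.** Take $B=1$, let $P$ and $Q$ be the point masses at $0$ and $\Lambda$, and let $R=e^\Lambda$. Put
$$\mathcal E=\{z\le\Lambda-\sigma\sqrt{2\log N}\}.$$
Gaussian tail estimates give
$$\alpha=o(1/N),\qquad\beta=N^{-\theta+o(1)},\qquad\theta=\big(1-a/\sqrt{2b}\big)_+^2.$$
Since $a/(1-\sqrt{1-a})=1+\sqrt{1-a}$, the condition $b<b^\star(a)$ is equivalent to $\theta<1-a$.

Choose $\xi>0$ with $2\xi<1-a-\theta$, and let $k=\lceil N^\xi\rceil$ and $M=\lfloor N/(4q)\rfloor$. Then $M=N^{1-a-\xi+o(1)}$ and (2) holds.

Use the body levels $0$ and $\Lambda$, so that $\rho^2=e^{-\Lambda}$. Estimating the whole header by $\Lambda$ costs
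$$r_N=M\Lambda^2\le Ne^{-\Lambda}\Lambda^2/(4k).$$
By Lemma 1, an efficient Poisson estimator has error at least $Ne^{-\Lambda}\Lambda^2/64\ge kr_N/16$. Exhaustive search has error $O(r_N)$, because $k\le M$. ∎

### 6.5. Proofs of Theorem 3 and Corollary 2

Part 1 of Theorem 3 follows by applying Lemma 2 to each of the $N$ counts.

The hypothesis of part 2 is equivalent to $b-a<\sqrt{2b}$. We can therefore choose $\zeta$ with
$$a-\sqrt{2b}<\zeta<\min\{a,\,2a-b\}.$$
Put $z_0=\zeta\log N$ and $h(\lambda)=\lambda-(z_0-\lambda)^2/(2\sigma^2)$. For a small fixed $\eta>0$, let
$$\lambda_+=\Lambda,\qquad\lambda_0=\Lambda e^{-\eta},\qquad\lambda_-=\Lambda e^{-2\eta}.$$
The second derivative of $h$ with respect to $\log\lambda$ is $\lambda(\sigma^2+z_0-2\lambda)/\sigma^2$. This is $-\Theta(\log N)$ on $[\lambda_-,\lambda_+]$. Hence
$$h(\lambda_0)-\tfrac12\big(h(\lambda_+)+h(\lambda_-)\big)=(3\xi+o(1))\log N \tag{6}$$
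for some $\xi>0$ with $\xi=O(\eta^2)$.

Let $\tau=\exp((h(\lambda_-)-h(\lambda_+))/2)$ and $B=1$. Let $P$ be the point mass at $\lambda_0$. Let $Q$ put masses proportional to $\tau e^{\lambda_+}$ and $\tau^{-1}e^{\lambda_-}$ on $\lambda_+$ and $\lambda_-$. Since $\lambda_0^2=\lambda_+\lambda_-$, we have
$$\lambda_0^j\le\tfrac12(\tau\lambda_+^j+\tau^{-1}\lambda_-^j).$$
So (1) holds with
$$R=\tfrac12e^{-\lambda_0}(\tau e^{\lambda_+}+\tau^{-1}e^{\lambda_-})\le N^{O(\eta)}.$$

Take $\mathcal E=[z_0,z_0+1]$. The three Gaussian densities vary by bounded factors on this interval, and $f_\lambda(z_0)$ is proportional to $e^{h(\lambda)-\lambda}$. By (6),
$$\frac{\beta}{R\alpha}=N^{3\xi+o(1)},\qquad\beta\ge N^{-(a-\zeta)^2/(2b)-O(\eta)}.$$

Let $k=\lceil N^\xi\rceil$ and $M=\lceil6k/\beta\rceil$. Then $Mq\alpha=O(k^2R\alpha/\beta)\to0$. The header has $O(k^2R/\beta)$ pixels. As $(a-\zeta)^2<2b$, this is at most $N^{1-\delta}$ for some $\delta>0$ when $\eta$ is small.

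Apply Lemma 1 with body levels $\Lambda$ and $(\sqrt\Lambda-1)^2$, for which $\rho=e^{-1/2}$. The Gaussian estimator and exhaustive Poisson search have error $O(N^{1-\delta}\Lambda^2)$. Efficient Poisson estimators have error $\Omega(N)$. This proves Theorem 3.

In Corollary 2, the case $a=\infty$ follows from Lemma 2, since $\psi(1/(1+\epsilon))>0$. The case $0<a<\infty$ follows from Theorem 3.

For $a=0$, choose $a'\in(0,1)$ with $Ca'<1/2$. Let $d$ be the least integer with $d\Lambda\ge a'\log(N/d)$, and put $N'=\lfloor N/d\rfloor$. Then $N'\ge N^{\Omega(1)}$ and $d\Lambda\sim a'\log N'$.

Take the instance of Theorem 2 on $N'$ pixels with levels $\{0,d\Lambda\}$ and $b=Ca'<b^\star(a')$. Split each pixel into $d$ equal subpixels, and set any leftover pixels to zero. Summing the Gaussian readings restores the original Gaussian instance. The subpixel counts can be simulated from the original counts by uniform splitting. Averaging an estimate within each pixel does not increase its error, and after this averaging all errors scale by $1/d$. The separation therefore persists. ∎

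### 6.6. Proof of Theorem 4

Let $r=\lceil4\Lambda N\rceil$, and define
$$\mathcal B=\{w\in[-1,1]^N:\|w\|_1\le r\},\qquad\mathcal K_v=\mathrm{conv}(\{v\}\cup\mathcal B),\qquad\mathcal X_v=\tfrac\Lambda2(\mathbf 1+\mathcal K_v).$$
The support function $h_{\mathcal B}(u)$ is the sum of the $r$ largest values $|u_i|$. Whenever $\langle u,v\rangle\le h_{\mathcal B}(u)$, the oracle returns a maximizer over $\mathcal B$ that depends only on $u$.

**Part 1.** The projection $\hat x$ of $x+\sigma Z$ onto $\mathcal X_v$ satisfies $\|\hat x-x\|_2^2\le\sigma\langle Z,\hat x-x\rangle$. Therefore
$$\mathbb E\|\hat x-x\|_2^2\le\tfrac{\sigma\Lambda}2\,\mathbb E\big(|\langle Z,v\rangle|+r\|Z\|_\infty\big)\le C\sigma N\Lambda^2\sqrt{\log N}.$$

**Part 2.** Draw $v$ uniformly and let $x=\frac\Lambda2(\mathbf 1+v)$. Given $y$, the coordinates of $v$ are independent. They equal $1$ where $y_i>0$, and have mean $-\tanh(\Lambda/2)$ elsewhere. With high probability at most $\Lambda N$ counts are positive, and then $\|\mathbb E[v\mid y]\|_1\le r/2$. Condition on such a $y$.

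Fix a query $u$. Let $\tau$ be its $r$-th largest absolute entry, and let $\tilde u$ be $u$ clipped to $[-\tau,\tau]$. Then
$$h_{\mathcal B}(u)=\sum_i(|u_i|-\tau)_++r\tau,\qquad\langle u,v\rangle\le\sum_i(|u_i|-\tau)_++\langle\tilde u,v\rangle.$$
The conditional mean of $\langle\tilde u,v\rangle$ is at most $r\tau/2$. Hoeffding's inequality gives
$$\Pr\big(\langle u,v\rangle>h_{\mathcal B}(u)\mid y\big)\le e^{-r^2/(8N)}\le e^{-2\Lambda^2N}.$$

Run the algorithm with the oracle for $\mathcal B$. Its queries and output then depend only on $y$ and its own randomness. By a union bound over at most $e^{\Lambda^2N}$ queries, this run coincides with the true run with high probability.

In this run, round each output coordinate to $0$ or $\Lambda$. On the at least $(1-\Lambda)N$ coordinates with $y_i=0$, the rounded values are wrong independently, each with probability at least $1/2-\Lambda/4$. So at least $N/4$ are wrong with high probability, and each costs at least $\Lambda^2/4$. Averaging over $v$ proves the claim.

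**Part 3.** Write $x=\frac\Lambda2(\mathbf 1+w)$ with $w\in\mathcal K_v$, and put
$$\hat t=\frac2{\Lambda N}\sum_iv_i\Big(y_i-\frac\Lambda2\Big).$$
This has mean $\langle v,w\rangle/N$ and variance at most $4/(\Lambda N)$. The squared distance from $w$ to the line spanned by $v$ is at most $r$. Hence
$$\mathbb E\|\hat tv-w\|_2^2\le r+4/\Lambda\le C\Lambda N,$$
and $\hat x=\frac\Lambda2(\mathbf 1+\hat tv)$ has the stated error. ∎
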